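\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bigO}{\mathcal{O}}

\title{Consensus termination under stationary reversible Markov switching:\\
flooding in $\bigO(n^{1-1/D})$ steps for fixed diameter $D$, without mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ratio consensus can be terminated by flooding the largest and smallest ratios through the network, one epoch at a time. On a fixed graph, an epoch as long as the diameter is enough. Under arbitrary switching, $n$ nodes may need $n-1$ steps even if every graph has diameter two. This article shows that a diameter bound becomes useful again when the switching is reversible. Suppose that a stationary reversible Markov chain on a finite state space selects among digraphs of diameter at most $D$, where $D\ge2$ is fixed. We prove that, with probability at least $1-\delta$, every node hears from every other node within $\bigO(n^{1-1/D}\log(2/\delta))$ steps. The bound does not depend on the mixing time, the number of states or the correlations between edges. It remains valid if reversibility is weakened to a one-step condition: given any present state, the laws of the previous and the next state overlap by a fixed amount $\kappa>0$. The constant then depends on $D$ and $\kappa$. The order in $n$ is optimal, and the bound fails when the overlap is zero. As a consequence, we obtain a stopping rule that is simultaneous and accurate with probability $1-\delta$. Its worst-case detection delay is optimal in $n$ among all protocols, up to a factor logarithmic in the convergence time.
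\end{abstract}

\noindent\textbf{Keywords:} Ratio consensus $\cdot$ Markov switching topology $\cdot$ Time-paths $\cdot$ Flooding time $\cdot$ Reversibility

\section{Introduction}

Push-sum, or ratio consensus, lets the agents of a directed network approach the average of their initial values \cite{kempe}, and it continues to work when the links change with time \cite{nedic}. Its convergence is asymptotic, so the agents also need a way to decide when to stop. The method of \cite{yadav} divides time into epochs and floods the largest and smallest values during each epoch. The agents stop when these two values are close. The length of an epoch determines how long the agents keep working after they have converged.

Saraswat, Khatana, Patel and Salapaka \cite{source} extended this method to switching topologies. They show that if every graph is strongly connected, then any two of the $n$ nodes are joined by a \emph{time-path} of length at most $n-1$; see also \cite{klo}. They also give two graphs of diameter three on six nodes for which a suitable switching order makes five steps necessary. For this reason their algorithm discards the diameter and uses epochs of length at least $n-1$. The order in that counterexample is chosen deliberately, whereas the main experiment in \cite{source} switches at random. This contrast suggests a question. \emph{Which property of the switching law makes the diameter of the individual graphs useful again, and how short can the epochs then be?}

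The general bounds on flooding in random dynamic graphs that we know of use stronger information than a diameter. For stationary Markovian graphs, the bound of \cite{cmps} uses the vertex expansion of a typical graph. The bound of \cite{cst} uses the mixing time, a lower bound on edge probabilities and a bound on edge correlations. A graph of diameter two can have a cut vertex, and a slowly evolving environment can have an arbitrarily large mixing time, so neither result answers the question. Sublinear flooding times are also known for particular sources of randomness, such as random perturbations of edges \cite{dinitz} and uniformly random rooted trees \cite{elhayek}. Convergence rates of push-sum under Markovian communication are studied in \cite{gerencser}; our concern is the separate problem of detecting convergence.

The closest earlier work is by Baguley, G\"obel, Klodt, Skretas, Sylvester and Zamaraev \cite{baguley}. They draw spanning trees independently from an arbitrary distribution and prove that a walker who knows the sequence can visit all nodes in $\bigO(n^{3/2})$ steps. They observe that a star with a random center causes a delay of about $\sqrt n$ steps, the time for a center to repeat, while a rotating center causes a delay of order $n$. They propose Markov dependence as a direction for further work. The birthday effect in their example is the independent, diameter-two instance of the phenomenon studied here.

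In this article, we show that this effect needs neither independence nor mixing. Reversibility of the switching chain is enough, and so is a much weaker one-step form of it. Reversible chains include independent sampling, independent on-off links, and agents that perform independent random walks on an undirected map. In each case the result applies provided the chain is stationary and all resulting graphs have diameter at most $D$.

\subsubsection*{Statement of contribution:}
All statements concern a stationary finite Markov chain that selects among digraphs of diameter at most $D$, with $D\ge 2$.
\begin{enumerate}
\item Suppose that, given any present state, the laws of the previous and the next state have overlap at least $\kappa>0$. A reversible chain has $\kappa=1$. We prove that all pairs of nodes are joined by time-paths of length $C(D,\kappa)\,n^{1-1/D}\log(2/\delta)$ with probability at least $1-\delta$ (Theorem~\ref{thm:flood}). No other parameter of the chain enters the bound.

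\item Under the same hypothesis, and with consensus weights bounded away from zero, we give a stopping rule that is simultaneous and accurate with probability at least $1-\delta$ (Theorem~\ref{thm:stop}). The nodes need only $D$, $\kappa$ and an upper bound $N$ on $n$. If the tolerance is first met at instant $k^*$, the rule stops within $\bigO(N^{1-1/D}\log((k^*+2)/\delta))$ further steps, for fixed $D$ and $\kappa$.

\item We show that no protocol can improve the order $n^{1-1/D}$, even under independent switching (Theorem~\ref{thm:lower}). We also show that neither the overlap condition nor the Markov property can be dropped (Proposition~\ref{prop:star}). We do not claim that the dependence on $\delta$, or the constant $C(D,\kappa)$, is optimal.
\end{enumerate}

Section~\ref{sec2} fixes the notation, and Section~\ref{sec3} states the model. Section~\ref{sec4} proves the bound on time-paths and derives the termination algorithm. Section~\ref{sec5} contains the examples that establish sharpness, and Section~\ref{sec6} concludes.

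\section{Definitions}\label{sec2}

All digraphs have the same node set $\V$, with $|\V|=n\ge2$, and have a self-loop at every node. The digraph used at instant $k=0,1,\dots$ is denoted by $\G(k)$. Logarithms are natural.

\begin{definition}(Diameter)
A digraph has diameter at most $D$ if, for all $i,j\in\V$, it has a directed path from $i$ to $j$ with at most $D$ edges.
\end{definition}

\begin{definition}(Time-path \cite{source})
A time-path of length $t$ at instant $k$ from $i$ to $j$ is a sequence of nodes $i=i_0,i_1,\dots,i_t=j$ such that $\G(k+s)$ has an edge from $i_s$ to $i_{s+1}$ for $0\le s<t$. Self-loops allow a time-path to wait at a node.
\end{definition}

\begin{definition}(Flooding time)
Let $\tau_k(i,j)$ be the least length of a time-path at instant $k$ from $i$ to $j$. The flooding time at instant $k$ is $F_k=\max_{i,j}\tau_k(i,j)$.
\end{definition}

\begin{definition}(Reversed chain)
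Let $Q$ be a transition matrix on a finite set $\Omega$, with a positive stationary distribution $\pi$. Its reversal is $Q^*(\omega,\xi)=\pi(\xi)Q(\xi,\omega)/\pi(\omega)$. The chain is reversible if $Q^*=Q$. For $f:\Omega\to\mathbb R$ we write $Qf(\omega)=\sum_\xi Q(\omega,\xi)f(\xi)$.
\end{definition}

\begin{definition}(Relative entropy)
For distributions $\mu,\nu$ on a finite set, $\KL(\mu\|\nu)=\sum_\omega\mu(\omega)\log(\mu(\omega)/\nu(\omega))$.
\end{definition}

We use Pinsker's inequality \cite{cover} in the following form: the expectations of a $[0,1]$-valued function under $\mu$ and $\nu$ differ by at most $\sqrt{\KL(\mu\|\nu)/2}$.

\section{Average Consensus in Markov switching topology}\label{sec3}

The topology is driven by a Markov chain which the nodes need not observe.

\begin{assump}\label{ass:markov}
$(Z_k)_{k\ge0}$ is a Markov chain on a finite set $\Omega$ with transition matrix $Q$, started from a positive stationary distribution $\pi$. Each state $\omega$ carries a digraph $\G_\omega$ of diameter at most $D$, where $D\ge2$, and $\G(k)=\G_{Z_k}$.
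\end{assump}

\begin{assump}\label{ass:overlap}
There is $\kappa\in(0,1]$ such that $\sum_{\xi}\min\{Q(\omega,\xi),Q^*(\omega,\xi)\}\ge\kappa$ for every $\omega\in\Omega$.
\end{assump}

The chain may be periodic or reducible, and different states may carry the same digraph. Given $Z_k=\omega$, the laws of $Z_{k+1}$ and $Z_{k-1}$ are $Q(\omega,\cdot)$ and $Q^*(\omega,\cdot)$. Assumption~\ref{ass:overlap} says that their total variation distance is at most $1-\kappa$. It holds with $\kappa=1$ for reversible chains. More generally, it holds whenever $\pi(\xi)Q(\xi,\omega)\ge\kappa\,\pi(\omega)Q(\omega,\xi)$ for all $\omega,\xi$, which allows a persistent drift.

Ratio consensus starts from the inputs $x_i(0)$ and from $y_i(0)=1$, and iterates
\begin{equation}\label{eq:ratio}
x_i(k+1)=\sum_{j}p_{ij}(k)x_j(k),\qquad y_i(k+1)=\sum_{j}p_{ij}(k)y_j(k).
\end{equation}

\begin{assump}\label{ass:weights}
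Each matrix $(p_{ij}(k))$ is column stochastic. There is $\eta>0$ such that $p_{ij}(k)\ge\eta$ if $\G(k)$ has an edge from $j$ to $i$, and $p_{ij}(k)=0$ otherwise.
\end{assump}

Let $\bar x$ be the average of the inputs. Let $M(k)$ and $m(k)$ be the largest and smallest of the ratios $x_i(k)/y_i(k)$. The next lemma collects known facts \cite{source,nedic}; we include the short proof.

\begin{lemma}\label{lem:basic}
If every $\G(k)$ is strongly connected, then $F_k\le n-1$ for all $k$. If Assumption~\ref{ass:weights} also holds, then $M(k)$ is nonincreasing, $m(k)$ is nondecreasing, and both converge to $\bar x$.
\end{lemma}
\textbf{Proof. }
An edge leaves every nonempty proper subset of $\V$ at every instant. Hence the set reached from a node grows at each step until it equals $\V$.

For the second claim, note that $y_i(k)>0$, $\sum_iy_i(k)=n$ and $\sum_ix_i(k)=n\bar x$. The vector $x(k)-m(k)y(k)$ is nonnegative and has sum $n(\bar x-m(k))$. It stays nonnegative under (\ref{eq:ratio}), so $m$ is nondecreasing and at most $\bar x$. A product of $n-1$ consecutive weight matrices has all entries at least $\eta^{n-1}$. Since $y_i\le n$, this gives $m(k+n-1)-m(k)\ge\eta^{n-1}(\bar x-m(k))$, and so $m(k)\to\bar x$. Replacing $x$ by $-x$ gives the claims for $M$.
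\qed

\section{Distributed Finite-Time Termination}\label{sec4}

We first bound the flooding time. Each graph contains a route of $D$ edges from a node $u$ to a node $v$, but information can cross only one of them before the graph changes. It must then wait until its node lies on such a route again. We want many waiting nodes to get a second turn, and we must exclude the possibility that these turns occur all together on a rare event.

The next lemma addresses this by discarding waiting tokens at random, so that the conditional probability of a turn never exceeds a cap $\lambda$. Part (c) says that, in any Markov chain, this probability is usually close to the cap just \emph{before} a visit to a given set. Assumption~\ref{ass:overlap} will turn this into a lower bound just \emph{after} a visit. We write $\Prob_\omega$ and $\Ex_\omega$ for the chain started at $\omega$.

\begin{lemma}\label{lem:cap}
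Let $Q$ be any transition matrix on $\Omega$. Let $A\subseteq\Omega$, let $0<\lambda\le1/2$, and let $T\ge2$ be an integer. There are functions $h:\Omega\to[0,\lambda]$ and $\sigma:\Omega\to[0,1]$ with the following properties.
\begin{enumerate}
\item[(a)] Suppose that a token waits from instant $0$. At each instant $t\ge0$ it survives an independent coin toss with probability $\sigma(Z_t)$ and is otherwise discarded. If it survives and $Z_{t+1}\in A$, it is released at instant $t+1$ and stops waiting. Under $\Prob_\omega$, it is released with probability $h(\omega)$. For every integer $a\ge0$, it is released later than instant $a$ with probability at most $\lambda e^{-a/T}$.
\item[(b)] $h\ge\frac12Qh$.
\item[(c)] For every $\omega\in\Omega$,
\[
\Ex_\omega\sum_{t=1}^{T}\big(\lambda-h(Z_{t-1})\big)\one\{Z_t\in A\}\le6\lambda^2 .
\]
\end{enumerate}
\end{lemma}
\textbf{Proof. }
Put $\beta=1-1/T\ge1/2$. For $h:\Omega\to[0,\lambda]$, let $\bar h$ equal $1$ on $A$ and $h$ elsewhere. The map $h\mapsto\min\{\lambda,\beta Q\bar h\}$ is a contraction in the supremum norm. Let $h$ be its fixed point, so that
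\begin{equation}\label{eq:obstacle}
h=\min\{\lambda,\beta Q\bar h\}.
\end{equation}
This is an obstacle problem of the kind familiar from discounted optimal stopping. Put $\sigma=h/Q\bar h$, with $\sigma=0$ where $Q\bar h=0$. Then $\sigma\le\beta$.

By conditioning on the first step, the release probability $f$ satisfies $f=\sigma Q\bar f$. This equation has a unique solution because $\sigma\le\beta<1$, and $h$ solves it. A token released later than $a$ must survive $a$ tosses, after which its conditional release probability is $h(Z_a)\le\lambda$. As $\beta^a\le e^{-a/T}$, this proves (a). Part (b) follows from (\ref{eq:obstacle}), since $\bar h\ge h$ and $Qh\le\lambda$.

For (c), put $g=\lambda-h\in[0,\lambda]$. At a state where $g>0$ we have $h=\beta Q\bar h$. Since $\bar h-h\ge\frac12\one_A$, at such a state
\[
\tfrac14Q\one_A\le h-\beta Qh=\frac{\lambda}{T}-g+\beta Qg .
\]
Multiply by $g$ and use $g\,Qg\le\frac12(g^2+Q(g^2))$ to get
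\[
\tfrac14\,g\,Q\one_A\le\frac{\lambda^2}{T}+\frac{Q(g^2)-g^2}{2}.
\]
This inequality also holds where $g=0$. Evaluate it at $Z_0,\dots,Z_{T-1}$, take expectations and add. The last term telescopes, so the right side sums to at most $\lambda^2+\lambda^2/2$. The left side sums to one quarter of the quantity in (c).
\qed

\medskip
In stationarity, $Q^*$ gives the law of the previous state. The next lemma shows that this stays nearly true, on average over time, after conditioning on the initial state. It rests on the standard identity for the decrease of relative entropy along a Markov chain.

\begin{lemma}\label{lem:entropy}
Let $B\subseteq\Omega$ satisfy $\pi(B)\ge e^{-\ell}$, and start the chain from $\pi$ conditioned on $B$. For every $\psi:\Omega^2\to[0,1]$ and every integer $T\ge1$,
\[
\frac1T\sum_{t=1}^T\Ex\sum_\xi Q^*(Z_t,\xi)\psi(\xi,Z_t)\le\frac1T\sum_{t=1}^T\Ex\,\psi(Z_{t-1},Z_t)+\sqrt{\frac{\ell}{2T}} .
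\]
\end{lemma}
\textbf{Proof. }
Let $\mu_t$ be the law of $Z_t$. The $t$-th term on the right is the expectation of $\psi(\xi,\omega)$ under $\mu_{t-1}(\xi)Q(\xi,\omega)$. The $t$-th term on the left is its expectation under $\mu_t(\omega)Q^*(\omega,\xi)$. On the support of the first law, the ratio of the first to the second is
\[
\frac{\mu_{t-1}(\xi)/\pi(\xi)}{\mu_t(\omega)/\pi(\omega)} .
\]
Their relative entropy is therefore $\Delta_t=\KL(\mu_{t-1}\|\pi)-\KL(\mu_t\|\pi)$. Hence $\sum_t\Delta_t\le\KL(\mu_0\|\pi)=\log(1/\pi(B))\le\ell$. Pinsker's inequality and concavity of the square root complete the proof.
\qed

\medskip
The following lemma is the main step. In its application, $U$ will be the set of nodes that have not yet heard from $u$. This set depends on the past of the chain, so it matters that one exceptional set of states works for all $U$. Put
\[
\theta=\frac{\kappa}{16},\qquad K=\frac{128D^2}{\kappa^2\theta^{2D}},\qquad C_1=4DK\log\frac8\kappa,\qquad p_0=\Big(\frac{\kappa}{32}\Big)^{2D}.
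\]

\begin{lemma}\label{lem:window}
Let Assumptions~\ref{ass:markov} and~\ref{ass:overlap} hold, and let $b,\ell\ge1$ be real numbers. There is a positive integer $W(b,\ell)\le C_1(b^{1-1/D}+\ell)$ with the following property. For all distinct $u,v\in\V$ there is a set $B\subseteq\Omega$ with $\pi(B)\le e^{-\ell}$ such that
\begin{equation}\label{eq:window}
\Prob_\omega\Big(\min_{i\notin U}\tau_0(i,v)\le W(b,\ell)\Big)\ge p_0
\end{equation}
for every $\omega\notin B$ and every $U\subseteq\V$ with $u\notin U$, $v\in U$ and $|U|\le b$.
\end{lemma}
\textbf{Proof. }
Set
\[
\lambda=\tfrac12b^{-1/D},\quad T=\lceil K(b^{1-1/D}+\ell)\rceil,\quad a=\lceil T\log(8/\kappa)\rceil,\quad W(b,\ell)=T+1+(D-1)a .
\]
Then $W(b,\ell)\le2DT\log(8/\kappa)\le C_1(b^{1-1/D}+\ell)$. The choice of $K$ gives
\begin{equation}\label{eq:param}
T\lambda^{D-1}\ge1,\qquad \frac{2D}{\kappa}\Big(\frac{6b\lambda}{T}+\sqrt{\frac{\ell}{2T}}\Big)\le\frac{\theta^D}{4}.
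\end{equation}

Let $B$ be the set of states $\omega$ at which (\ref{eq:window}) fails for some admissible set, and choose one such set $U(\omega)$ for each $\omega\in B$. Suppose that $\pi(B)>e^{-\ell}$. For the rest of the proof, start the chain from $\pi$ conditioned on $B$ and put $U=U(Z_0)$. We show that the event in (\ref{eq:window}) has probability at least $p_0$, which contradicts the definition of $B$.

\smallskip
\noindent\emph{Step 1: good states.}
For each $\omega$, choose a directed walk $u=c_0(\omega),c_1(\omega),\dots,c_D(\omega)=v$ in $\G_\omega$, using self-loops if necessary. We define sets $\Omega_1\subseteq\dots\subseteq\Omega_D=\Omega$ by downward induction. Given $\Omega_{j+1}$, where $1\le j\le D-1$, put
\[
A_{j,i}=\{\omega\in\Omega_{j+1}:c_j(\omega)=i\}\qquad(i\in\V).
\]
Let $h_{j,i}$ and $\sigma_{j,i}$ be given by Lemma~\ref{lem:cap} for $A_{j,i}$, $\lambda$ and $T$, and put
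\[
\Omega_j=\{\omega\in\Omega_{j+1}:Qh_{j,c_j(\omega)}(\omega)\ge\kappa\lambda/2\}.
\]
None of these objects depends on $U$. By Lemma~\ref{lem:cap}(b),
\begin{equation}\label{eq:good}
h_{j,c_j(\omega)}(\omega)\ge\kappa\lambda/4\qquad\text{for }\omega\in\Omega_j .
\end{equation}

\smallskip
\noindent\emph{Step 2: good states are frequent.}
For $0\le j\le D$, let $f_j=\frac1T\sum_{t=1}^T\Prob(c_j(Z_t)\notin U)$. For $1\le j\le D-1$, define
\[
\psi_j(\xi,\omega)=\one\{\omega\in\Omega_{j+1}\}\Big(1-\frac{h_{j,c_j(\omega)}(\xi)}{\lambda}\Big)\in[0,1].
\]
Split the sum below according to the node $i=c_j(Z_t)$. Nodes outside $U$ contribute at most $f_j$. For each $i\in U$, apply Lemma~\ref{lem:cap}(c) conditionally on $Z_0$. This gives
\begin{equation}\label{eq:before}
\frac1T\sum_{t=1}^T\Ex\,\psi_j(Z_{t-1},Z_t)\le f_j+\frac{6b\lambda}{T}.
\end{equation}
On the other hand, for $\omega\in\Omega_{j+1}\setminus\Omega_j$, Assumption~\ref{ass:overlap} gives
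\begin{equation}\label{eq:after}
\sum_\xi Q^*(\omega,\xi)\psi_j(\xi,\omega)\ge\sum_\xi\min\{Q(\omega,\xi),Q^*(\omega,\xi)\}\,\psi_j(\xi,\omega)\ge\kappa-\frac{Qh_{j,c_j(\omega)}(\omega)}{\lambda}\ge\frac\kappa2 .
\end{equation}
Combining (\ref{eq:before}), (\ref{eq:after}) and Lemma~\ref{lem:entropy}, we obtain
\begin{equation}\label{eq:loss}
\frac1T\sum_{t=1}^T\Prob(Z_t\in\Omega_{j+1}\setminus\Omega_j)\le\frac2\kappa\Big(f_j+\frac{6b\lambda}{T}+\sqrt{\frac{\ell}{2T}}\Big).
\end{equation}

Let $r$ be the largest index with $f_r\ge\theta^r$. Since $f_0=1$ and $f_D=0$, we have $0\le r\le D-1$. Also $\frac2\kappa\sum_{j>r}f_j\le\frac4\kappa\theta^{r+1}=\theta^r/4$. Adding (\ref{eq:loss}) over $r<j<D$ and using (\ref{eq:param}) yields $\frac1T\sum_{t=1}^T\Prob(Z_t\notin\Omega_{r+1})\le\theta^r/2$. Therefore
\begin{equation}\label{eq:inject}
\sum_{t=1}^T\Prob\big(c_r(Z_t)\notin U,\ Z_t\in\Omega_{r+1}\big)\ge\frac{T\theta^r}{2}.
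\end{equation}

\smallskip
\noindent\emph{Step 3: tokens.}
We construct time-paths by moving tokens, each of which has a level and a node. The tokens are only a device for the analysis. At each instant $t\in\{1,\dots,T\}$ with $c_r(Z_t)\notin U$ and $Z_t\in\Omega_{r+1}$, a new token leaves $c_r(Z_t)$ and enters level $r+1$ at the node $c_{r+1}(Z_t)$. A token that enters a level $j<D$ at node $i$ waits from that instant as in Lemma~\ref{lem:cap}(a), with the set $A_{j,i}$, the survival function $\sigma_{j,i}$ and its own coins. If it is released at instant $t$, then $c_j(Z_t)=i$, and it enters level $j+1$ at the node $c_{j+1}(Z_t)$.

Every move uses an edge of the current graph, and the moves of a token occur at strictly increasing instants. Thus a token that enters level $D$ traces a time-path from $\V\setminus U$ to $v$.

Tokens enter level $j$ only at instants with $Z_t\in\Omega_j$. We claim that at most one token enters each level at each instant. This is clear for level $r+1$. Suppose that it holds for a level $j<D$. When a token enters level $j$ at node $i$, we have $Z_t\in\Omega_j\subseteq\Omega_{j+1}$ and $c_j(Z_t)=i$. So $Z_t\in A_{j,i}$, and any earlier token still waiting there is released at the same instant. Hence at most one token of level $j$ waits at each node. Only the node $c_j(Z_t)$ can release a token of level $j$ at instant $t$, so the claim holds for level $j+1$.

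\smallskip
\noindent\emph{Step 4: two moments.}
Let $X_j\le T$ be the total number of tokens that enter level $j$. Let $X\le X_D$ count the tokens that enter level $D$ after waiting at most $a$ instants at each earlier level. If $X>0$, the event in (\ref{eq:window}) occurs.

By (\ref{eq:good}) and Lemma~\ref{lem:cap}(a), a token entering a level $j<D$ is released within $a$ instants with conditional probability at least $\kappa\lambda/4-\lambda e^{-a/T}\ge\kappa\lambda/8\ge\theta\lambda$. The strong Markov property and (\ref{eq:inject}) give
\begin{equation}\label{eq:first}
\Ex X\ge\tfrac12\theta^{D-1}\,T\lambda^{D-1-r}.
\end{equation}

For the second moment, fix $r<j<D$. Let $I_t\in\{0,1\}$ be the number of tokens entering level $j+1$ at instant $t$. Let $\F_t$ be generated by $Z_0,\dots,Z_t$ and the coins of the instants before $t$. It determines all moves up to and including instant $t$. A token waiting at level $j$ after these moves is released later with conditional probability at most $\lambda$. The same bound holds for a token that enters level $j$ after $t$, conditionally on the history at its entry. Summing over tokens gives
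\[
\Ex\Big[\sum_{t'>t}I_{t'}\,\Big|\,\F_t\Big]\le\lambda\,\Ex[X_j\mid\F_t].
\]
Since $I_t$ is $\F_t$-measurable and $X_{j+1}=\sum_tI_t$,
\[
\Ex X_{j+1}^2=\Ex X_{j+1}+2\sum_t\Ex\Big[I_t\sum_{t'>t}I_{t'}\Big]\le\Ex X_{j+1}+2\lambda\,\Ex[X_{j+1}X_j].
\]
Write $\|Y\|=(\Ex Y^2)^{1/2}$. The Cauchy--Schwarz inequality gives $\|X_{j+1}\|\le1+2\lambda\|X_j\|$. Put $\alpha_j=\|X_j\|/(T\lambda^{j-1-r})$. Then $\alpha_{r+1}\le1$, and $\alpha_{j+1}\le1+2\alpha_j$ by the first inequality in (\ref{eq:param}). Hence $\|X_D\|\le2^DT\lambda^{D-1-r}$. Together with (\ref{eq:first}), this yields
\[
\Prob(X>0)\ge\frac{(\Ex X)^2}{\Ex X_D^2}\ge\Big(\frac{\theta^{D-1}}{2^{D+1}}\Big)^2\ge p_0 ,
\]
which is the required contradiction.
\qed

\medskip
The windows in Lemma~\ref{lem:window} become shorter as the uninformed set shrinks. This lets us reach all nodes without losing a factor $\log n$.

\begin{theorem}\label{thm:flood}
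There is an absolute constant $C_0$ such that the following holds with $C(D,\kappa)=(C_0/\kappa)^{6D}$. Under Assumptions~\ref{ass:markov} and~\ref{ass:overlap}, for every instant $k$ and every $\delta\in(0,1/2]$,
\[
\Prob\Big(F_k>C(D,\kappa)\,n^{1-1/D}\log\frac2\delta\Big)\le\delta .
\]
In particular, $\Ex F_k=\bigO(n^{1-1/D})$ for fixed $D$ and $\kappa$.
\end{theorem}
\textbf{Proof. }
By stationarity we may take $k=0$. Put $s=\log(2/\delta)\ge1$. If $s\ge\sqrt n$, then $sn^{1-1/D}\ge n$ and Lemma~\ref{lem:basic} applies. Assume that $s<\sqrt n$. The implied constants in this proof are absolute.

Fix $u\in\V$, and call a node informed once a time-path from $u$ has reached it. Put
\[
\ell=s+2\log n+1,\qquad J=\lfloor(\log n)/s\rfloor,\qquad b_j=ne^{-js}.
\]
Then $b_J\ge1>b_{J+1}$. We use consecutive stages $j=0,\dots,J$, where stage $j$ consists of $q_j=\lceil(2s+j+2)/p_0\rceil$ windows of length $W(b_j,\ell)$. Their total length $t_0$ satisfies
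\begin{align}
t_0&\le\frac{C_1}{p_0}\sum_{j=0}^J(2s+j+3)\big(n^{1-1/D}e^{-j/2}+\ell\big)\notag\\
&=\frac{C_1}{p_0}\,\bigO\big(sn^{1-1/D}+(s+\log^2n)(s+\log n)\big)=\frac{C_1}{p_0}\,\bigO\big(sn^{1-1/D}\big).\label{eq:total}
\end{align}
The last equality uses $1\le s<\sqrt n\le n^{1-1/D}$.

We claim that all nodes are informed after $t_0$ steps with probability at least $1-e^{-s}$. If there are at least $n$ windows, this is certain by Lemma~\ref{lem:basic}. Otherwise, call a window of stage $j$ exceptional if its first state lies in the set $B$ of Lemma~\ref{lem:window} for $(b_j,\ell,u,v)$, for some $v\ne u$. By stationarity, some window is exceptional with probability at most $n^2e^{-\ell}=e^{-s-1}$.

Suppose that at most $b_j$ nodes are uninformed when stage $j$ begins, and let $v$ be one of them. At the start of a window that is not exceptional, condition on the history and on the first state of the window. Lemma~\ref{lem:window}, applied to the current uninformed set, shows that $v$ is informed by the end of the window with probability at least $p_0$. Hence the probability that the stage has no exceptional window and leaves $v$ uninformed is at most $(1-p_0)^{q_j}\le e^{-2s-j-2}$. By Markov's inequality, the probability that it has no exceptional window and leaves more than $b_{j+1}=b_je^{-s}$ nodes uninformed is at most $e^{-s-j-2}$. The claim follows, because $b_{J+1}<1$ and $e^{-1}+\sum_{j\ge0}e^{-j-2}<1$.

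The sequence $Z_{t_0-1},\dots,Z_0$ is a stationary chain with transition matrix $Q^*$, which satisfies Assumption~\ref{ass:overlap} with the same $\kappa$. Reversing all edges of a digraph preserves its diameter. The claim, applied to this reversed system, shows that every node reaches $u$ during the first $t_0$ steps with probability at least $1-e^{-s}$. By stationarity, $u$ reaches every node during the next $t_0$ steps with at least the same probability. Thus $\Prob(F_0>2t_0)\le2e^{-s}=\delta$.

Finally, $C_1/p_0=512D^3\kappa^{-2}(512/\kappa^2)^{2D}\log(8/\kappa)$. For a sufficiently large absolute constant $C_0$, (\ref{eq:total}) therefore gives $2t_0\le(C_0/\kappa)^{6D}sn^{1-1/D}$. Integrating the tail bound gives the bound on the mean.
\qed

\begin{remark}
If $Z_0$ has a law $\mu\le R\pi$ in place of $\pi$, the probability of every event increases by a factor of at most $R$. Theorem~\ref{thm:flood} then holds with $\log(2R/\delta)$ in place of $\log(2/\delta)$.
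\end{remark}

\subsection{Maximum-Minimum Consensus Protocol}

The protocol of \cite{source} keeps two further variables $z_i$ and $w_i$ at each node. With $N^-(i,k)$ denoting the in-neighbors of $i$ in $\G(k)$, including $i$, the updates are
\begin{equation}\label{eq:mxp}
z_i(k+1)=\max_{j\in N^-(i,k)}z_j(k),\qquad w_i(k+1)=\min_{j\in N^-(i,k)}w_j(k).
\end{equation}
Suppose that the nodes know $D$, $\kappa$ and a common upper bound $N\ge n$. Put
\[
L(\delta)=\Big\lceil C(D,\kappa)\,N^{1-1/D}\log\frac2\delta\Big\rceil .
\]

\begin{proposition}\label{prop:mxp}
Let Assumptions~\ref{ass:markov}--\ref{ass:weights} hold and let $\delta\in(0,1/2]$. Suppose that every node sets $z_i(k)=w_i(k)=x_i(k)/y_i(k)$ at a deterministic instant $k$. With probability at least $1-\delta$, every node has $z_i=M(k)$ and $w_i=m(k)$ after $L(\delta)$ updates.
\end{proposition}
\textbf{Proof. }
By induction on $t$, the values $z_i(k+t)$ and $w_i(k+t)$ are the largest and smallest ratios held at instant $k$ by the nodes $j$ with $\tau_k(j,i)\le t$. Apply Theorem~\ref{thm:flood}.
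\qed

\subsection{Termination Algorithm for Ratio Consensus}

Algorithm~\ref{alg} uses the test of \cite{yadav,source} with a new schedule. The epochs grow slowly so that their error probabilities have sum $\delta$. Given a tolerance $\rho>0$, let $k^*$ be the first instant with $M(k^*)-m(k^*)<\rho$. It is finite by Lemma~\ref{lem:basic}.

\begin{algorithm}[h]
\KwIn{$x_i(0)$, $\rho$, $\delta$, $N$, $D$, $\kappa$}
$y_i:=1$\;
\For{$q=1,2,\dots$}{
  $z_i:=x_i/y_i$; $w_i:=x_i/y_i$\;
  perform $L\big(\delta/(q(q+1))\big)$ iterations of (\ref{eq:ratio}) and (\ref{eq:mxp})\;
  \If{$z_i-w_i<\rho$}{output $x_i/y_i$ and stop\;}
}
\caption{Termination of ratio consensus under Markov switching (at node $i$)}
\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:stop}
Let Assumptions~\ref{ass:markov}--\ref{ass:weights} hold and let $\delta\in(0,1/2]$. With probability at least $1-\delta$, all nodes running Algorithm~\ref{alg} stop at the same instant, every output differs from $\bar x$ by less than $\rho$, and the stopping instant is at most
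\[
k^*+2L\big(\delta/(k^*+2)^2\big).
\]
\end{theorem}
\textbf{Proof. }
The epochs begin at deterministic instants $0=k_1<k_2<\cdots$. Consider first the execution in which the stopping test is ignored. By Proposition~\ref{prop:mxp} and $\sum_q1/(q(q+1))=1$, with probability at least $1-\delta$ every node ends every epoch $q$ with $z_i-w_i=M(k_q)-m(k_q)$. On this event, all nodes first pass the test at the end of the first epoch $q$ with $k_q\ge k^*$, and the actual execution is identical up to that point. By Lemma~\ref{lem:basic}, the outputs and $\bar x$ lie in $[m(k_q),M(k_q)]$, an interval of length less than $\rho$. Finally, $q\le k^*+1$, and the time from $k^*$ to the end of epoch $q$ is at most twice the length of that epoch.
\qed

\begin{remark}
By Lemma~\ref{lem:basic}, any epoch longer than $N-1$ may be shortened to $N-1$. The epochs are then never longer than those of \cite{source}. The gain is asymptotic in $N$ for fixed $D$ and $\kappa$, and we have not tried to make $C(D,\kappa)$ small.
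\end{remark}

\section{Examples and Lower Bounds}\label{sec5}

The first example shows that the exponent $1-1/D$ cannot be improved, either for flooding or for any other way of detecting convergence. For $D=2$ it is a star with a random center, as in \cite{baguley}. A protocol here may be randomized, may send messages of any size along the current edges, and may know the switching law. Initially each node knows only its own input.

\begin{theorem}\label{thm:lower}
Let $D\ge2$, $n\ge D+2$ and $t=\lfloor n^{1-1/D}/22\rfloor$. There are an independent, identically distributed sequence of digraphs of diameter at most $D$, and nodes $u,v$, with the following properties.
\begin{enumerate}
\item[(a)] $\Prob(\tau_0(u,v)\le t)\le1/4$.
\item[(b)] Consider any protocol such that, on every input, the probability that $v$ stops with an error of at least $\rho$ is at most $1/8$. On the all-zero input, for which $k^*=0$, node $v$ is still running after $t$ steps with probability at least $1/2$.
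\end{enumerate}
\end{theorem}
\textbf{Proof. }
Put $d=D-1$. Choose disjoint sets $S_1,\dots,S_d\subseteq\V\setminus\{u,v\}$, each of size $b=\lfloor(n-2)/d\rfloor$. Then $db\ge(n-2)/2\ge n/4$. At each instant $k$, choose $c_j(k)\in S_j$ uniformly and independently for $1\le j\le d$. Besides the self-loops, $\G(k)$ has edges from every node to $c_1(k)$, from $c_j(k)$ to $c_{j+1}(k)$ for $j<d$, and from $c_d(k)$ to every node. Its diameter is at most $d+1=D$.

Flood from $u$, and let $k_D$ be the first instant $k$ at which $c_d(k)$ is already informed. Before that instant $v$ is uninformed, and a node of $S_j$ becomes informed only when it is chosen as $c_j$. For $j\ge2$, this also requires the current $c_{j-1}$ to be informed already. Hence $\tau_0(u,v)\le t$ implies that there are instants $0\le k_1<\dots<k_D<t$ with $c_j(k_j)=c_j(k_{j+1})$ for all $1\le j\le d$. Each choice of instants has this property with probability $b^{-d}$. Therefore
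\[
\Prob(\tau_0(u,v)\le t)\le\frac{t^D}{d!\,b^d}\le t\Big(\frac{et}{db}\Big)^d\le t\Big(\frac{11t}{n}\Big)^d\le\frac{11^d}{22^D}\le\frac14 .
\]

For (b), compare the all-zero input with the input in which only $x_u(0)$ is changed, to $2\rho n$. Use the same graphs and the same random choices in both executions. If $\tau_0(u,v)>t$, node $v$ behaves identically in both for $t$ steps. The two averages are $0$ and $2\rho$, so a common output has an error of at least $\rho$ in one of them. Thus $v$ stops within $t$ steps on the all-zero input with probability at most $1/4+1/8+1/8$.
\qed

\medskip
Independent sampling is a reversible chain. Theorems~\ref{thm:flood} and~\ref{thm:lower} therefore show that, for fixed $D\ge2$ and $\kappa$, the worst expected flooding time under Assumptions~\ref{ass:markov} and~\ref{ass:overlap} is $\Theta(n^{1-1/D})$.

The second example is based on the rotating star, a standard obstruction in dynamic graphs \cite{avin}. It shows that stationarity alone is not enough. It also shows that symmetry in time is not enough without the Markov property.

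\begin{proposition}\label{prop:star}
For every $n\ge3$, there are sequences of graphs of diameter two with $F_k=n-1$ for all $k$, of each of the following kinds:
\begin{enumerate}
\item[(a)] a sequence that satisfies Assumption~\ref{ass:markov};
\item[(b)] a stationary sequence whose law is invariant under time reversal.
\end{enumerate}
\end{proposition}
\textbf{Proof. }
Identify $\V$ with the integers modulo $n$. Let $Z_0$ be uniform, let $Z_k=Z_0+k$, and let $\G(k)$ be the undirected star with center $Z_k$. Flood from the node $Z_k-1$, starting at instant $k$. In each of the next $n-1$ steps the center is uninformed, so it is the only node to become informed. Hence $F_k=n-1$, which proves (a). For (b), use $Z_k=Z_0+\varepsilon k$, where $\varepsilon\in\{-1,1\}$ is a uniform sign chosen once, independently of $Z_0$, and flood from $Z_k-\varepsilon$.
\qed

\section{Conclusions}\label{sec6}

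A bound on the diameter of each graph does not shorten the epochs of maximum-minimum termination under arbitrary switching. We have shown that it does under stationary Markov switching, provided that the laws of the previous and the next state always have a fixed overlap. For fixed diameter $D\ge2$ and fixed overlap, the worst expected flooding time is $\Theta(n^{1-1/D})$, however slowly the chain mixes. This gives a stopping rule with a prescribed error probability whose delay has the best possible order in $n$, up to a factor logarithmic in the convergence time. Our analysis does not determine the optimal dependence on $\delta$ or $\kappa$, or the behavior when $D$ grows with $n$. The lower bound for $D\ge3$ uses directed edges, and we make no claim that it is attained by undirected graphs.

\end{document}
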